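# Dynamics of the Nash Map When Players Take Turns: The Critical Exponent √2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nash's better response map adds to the weight of each pure strategy the gain which that strategy offers. Its iterates fail to converge even in Matching Pennies. We study the procedure in which the players apply the map in turn, with the gains raised to a power $k$, and we show that $k=\sqrt2$ is critical. Suppose that $k\ge\sqrt2$ and that the payoffs are small enough in terms of $k$ and the number of strategies. Then in every two-person zero-sum game, and in every network of such games, every orbit approaches the set of equilibria. Unless the orbit starts at an equilibrium, its regret after $t$ rounds is of exact order $t^{-1/k}$. If $1<k<\sqrt2$, then at any stakes Matching Pennies has infinitely many attracting periodic orbits, which accumulate on its equilibrium. If $k\le1$, there are $2\times2$ zero-sum games with arbitrarily small payoffs whose unique equilibrium is unstable.

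## 1 Introduction

In his thesis Nash [1950] proposed that a mixed strategy be read as the distribution of pure strategies in a population. The existence proof in Nash [1951] suggests how such populations might find an equilibrium. Every pure strategy that earns more than the average has its weight increased by its advantage, and the weights are then normalized. A population that follows this rule needs only its present distribution and its present payoffs. It keeps no record of past play and does not know the date.

Skyrms [1990] simulated this procedure for Matching Pennies and concluded that it converges. Becker, Chakrabarti, Geller, Kitchens and Misiurewicz [2007] proved that it does not: the equilibrium repels, and all other points are drawn to an orbit of period eight. Geller, Kitchens and Misiurewicz [2010] found that with small payoffs a small attracting invariant curve surrounds the equilibrium. In continuous time the picture is different. The differential equation of Brown and von Neumann [1950] approaches the equilibria of every zero-sum game. So do its variants in which the gains are raised to a power (Hofbauer [2000], Hofbauer and Sandholm [2009]).

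This paper asks whether that convergence survives in discrete time when the players revise one after another. We keep Nash's formula, raise the gains to a power $k$, and use a fixed step size. These maps belong to the family of better response maps considered by Becker and Chakrabarti [2005]. Every exponent works in continuous time. We prove that, when the players take turns, a small step size gives a stable procedure in all zero-sum games of a given size if and only if $k\ge\sqrt2$. At the critical exponent the profile actually played in round $t$ is an $O(t^{-1/\sqrt2})$-equilibrium, with a constant that depends on the step size and the number of strategies but not otherwise on the game. For $1<k<\sqrt2$ the procedure fails already in Matching Pennies, where it has infinitely many attracting cycles.

Other procedures that converge in zero-sum games use a clock or a memory. Zhang and Stella [2026] discretize the Brown–von Neumann equation with steps that shrink on a preset schedule. The optimistic gradient method uses the previous payoffs. Its worst-case rate is $t^{-1/2}$, and in unconstrained games the same lower bound holds for a wide class of time-independent linear methods (Golowich, Pattathil and Daskalakis [2020]).¹ The faster rate $1/t$ is attained with an anchor and time-dependent weights (Cai and Zheng [2023]) or by playing running averages (Cai, Luo, Wei and Zheng [2025]). We know of no earlier better response rule without a clock or a memory whose regret is $o(t^{-1/2})$ uniformly over the zero-sum games of a given size.

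Taking turns has also been studied for gradient methods. Bailey, Gidel and Piliouras [2020] showed that alternating gradient play cycles. Its time averages converge at the rate $1/t$ in matrix games, but the play itself need not converge (Nan, Iyengar, Kroer and Das Gupta [2026]).² Wibisono, Tao and Piliouras [2022] and Katona, Wang and Wibisono [2024] treat alternating play as a symplectic integrator, which nearly conserves a modified energy. We borrow this idea, which is classical in numerical analysis (Hairer, Lubich and Wanner [2006]). The smooth theory does not apply here, because Nash's rule is singular whenever a gain passes through zero. The size of the error made at these passages determines the critical exponent.

Section 2 defines the procedure and lists its properties. They are proved in Section 3, and Section 4 discusses what remains open.

¹ In a fixed matrix game the method converges exponentially, but with constants that depend on the matrix (Wei, Lee, Zhang and Luo [2021]).

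² For alternating versions of predictive regret matching, which store accumulated regrets, see Nguyen, Anagnostides, Zhang and Sandholm [2026].

## 2 Taking Turns

A *zero-sum network game* has players $1,\dots,P$ and a matrix $A_{ij}$ for each pair $i\ne j$, with $A_{ji}=-A_{ij}^T$. At a profile $x=(x_1,\dots,x_P)$ of mixed strategies, the pure strategies of player $i$ earn the payoffs

$$\pi_i(x)=\sum_{j\ne i}A_{ij}x_j .$$

The case $P=2$ is the general two-person zero-sum game. We assume that all matrix entries lie in $[-1,1]$, and we write $m$ for the total number of pure strategies of all the players.

The *regret vector* of player $i$ is

$$r_i(x)=\pi_i(x)-\big(x_i\cdot\pi_i(x)\big)\mathbf 1,$$

where $\mathbf 1$ is a vector of ones. Fix an exponent $k>0$ and a step size $h>0$, and put $\phi(s)=\max\{0,s\}^k$. Functions of one variable, powers and products act on vectors coordinate by coordinate, and a dot denotes the inner product. A *revision* by player $i$ replaces $x_i$ by

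$$\frac{x_i+h\,\phi(r_i(x))}{1+h\,\mathbf 1\cdot\phi(r_i(x))}. \tag{1}$$

For $k=h=1$ this is Nash's formula. Multiplying the payoffs by $b>0$ has the same effect as multiplying $h$ by $b^k$, so small steps and small stakes are the same thing.

In a *round*, players $1,\dots,P$ revise in that order, each responding to the profile left by her predecessor. We call the resulting map $T$ the *alternating Nash map with exponent $k$*. It is continuous, and its fixed points are the Nash equilibria. We write $x^t=T^t(x^0)$ for an orbit.

The *regret* of a profile is

$$R(x)=\Big(\sum_{i,\alpha}\max\{0,r_{i\alpha}(x)\}^{k+1}\Big)^{1/(k+1)},$$

where $\alpha$ runs over the pure strategies of player $i$. No player can gain more than $R(x)$ by deviating from $x$, and $R$ vanishes exactly at the equilibria.

**Theorem 1** *The alternating Nash map with exponent $k$ has the following properties.*

1. *Let $k\ge\sqrt2$. There are positive constants $h_0,c,C$, depending only on $k$ and $m$, such that if $h\le h_0$, then in every zero-sum network game with $m$ pure strategies, every orbit with $R(x^0)>0$ satisfies*
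$$c\,\big(R(x^0)^{-k}+ht\big)^{-1/k}\le R(x^t)\le C\,\big(R(x^0)^{-k}+ht\big)^{-1/k}\qquad(t\ge0). \tag{2}$$
*In particular, every orbit approaches the set of equilibria.*

2. *Let $k>\sqrt2$ and let $h>0$ be arbitrary. Then (2) holds whenever $R(x^0)$ is positive and smaller than a constant depending only on $k$, $m$ and $h$.*

3. *Let $1<k<\sqrt2$ and let $h>0$ be arbitrary. In Matching Pennies, $T$ has an attracting periodic orbit of period $4n+2$ for every sufficiently large $n$. The points of this orbit lie at a distance of order $n^{-1/(k-1)}$ from the equilibrium.*

4. *Let $k\le1$ and let $h>0$ be arbitrary. There is a $2\times2$ zero-sum game whose unique equilibrium is not Lyapunov stable for $T$. If $k<1$, Matching Pennies is such a game.*

5. *There is an $h>0$ that makes the equilibrium asymptotically stable in every $2\times2$ zero-sum game with a unique equilibrium if and only if $k\ge\sqrt2$.*

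An informal count shows where $\sqrt2$ comes from. At distance $\varepsilon$ from the equilibrium of Matching Pennies, a round turns the profile through an angle of order $\delta=h\varepsilon^{k-1}$. In one revolution the normalization in (1) removes a fraction of order $\varepsilon$ of the regret. The errors caused by discrete steps almost cancel over a revolution, except near the moments when a gain changes sign. There they change the regret by a fraction of order $\delta^{1+k}$, that is, of order $\varepsilon^{k^2-1}$. The two effects balance when $k^2-1=1$.

## 3 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Both sides of the threshold rest on one energy estimate, which we prove first.

Fix $1<q<2$ and $K>0$. Let $f$ be a function on an interval $I$, of class $C^1$ on $I$ and $C^3$ away from $0$, with

$$|f|\le K,\qquad |f'|\le K,\qquad |f''(s)|\le K|s|^{q-2},\qquad |f'''(s)|\le K|s|^{q-3}.$$

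Then $f'$ is Hölder continuous with exponent $q-1$. Let $\Phi$ be a primitive of $f$. The error of the corrected trapezoidal rule is

$$E(a,b)=\Phi(b)-\Phi(a)-\tfrac12(b-a)\big(f(a)+f(b)\big)+\tfrac1{12}(b-a)^2\big(f'(b)-f'(a)\big).$$

It vanishes when $f$ is a quadratic polynomial. Subtracting from $f$ its Taylor polynomial of degree one or two at $a$, we get

$$|E(a,b)|\le C|b-a|^{1+q},\qquad |E(a,b)|\le C|b-a|^4\max_{[a,b]}|f'''|. \tag{3}$$

The second bound is valid when $0$ is not in the closed interval joining $a$ and $b$.

Let $s_0,\dots,s_n$ be vectors in $I^m$, and write

$$p_t=f(s_t),\qquad \bar p_t=\tfrac12(p_t+p_{t+1}),\qquad v_t=s_{t+1}-s_t,\qquad d_t=p_{t+1}-p_t,$$

$$H_t=\sum_\alpha\Phi(s_{t,\alpha}),\qquad E_t=\sum_\alpha E(s_{t,\alpha},s_{t+1,\alpha}).$$

**Lemma 1** *Let $0<\delta\le1$ and $0\le\varepsilon\le K$. Suppose that for $0\le t<n$,*

$$v_t=\delta\,\big(L_tp_{t+1}-L_t^Tp_t\big)+w_t, \tag{4}$$

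*where the matrices $L_t$ and the vectors $w_t$ satisfy $|L_t|\le K$, $|L_t-L_{t-1}|\le K\delta\varepsilon$ and $|w_t|\le K\delta\varepsilon$. For $t\ge1$ put*

$$W_t=H_t-\tfrac\delta2\,p_t\cdot L_{t-1}p_t+\tfrac1{12}f'(s_t)\cdot v_{t-1}^2-\tfrac\delta{12}\,d_{t-1}\cdot L_{t-1}d_{t-1},$$

$$F_t=\big[f'(s_t)(s_{t+1}-s_{t-1})-(p_{t+1}-p_{t-1})\big]\cdot(v_t-v_{t-1}).$$

*Then, with constants depending only on $q$, $K$ and $m$,*

$$W_{t+1}-W_t=\bar p_t\cdot w_t+E_t+\tfrac1{12}F_t+O(\delta^2\varepsilon)\qquad(1\le t<n), \tag{5}$$

$$H_n-H_0=\sum_{t<n}\bar p_t\cdot w_t+O\big(\delta+n\delta^{2+q}+n\delta^2\varepsilon\big). \tag{6}$$

**Proof.** By (4), $v_t$ and $d_t$ are $O(\delta)$, and

$$v_t-v_{t-1}=\delta\,\big(L_td_t-L_t^Td_{t-1}\big)+O(\delta\varepsilon)=O(\delta^2+\delta\varepsilon). \tag{7}$$

For any matrix $L$ and vectors $a,b$ we have

$$(a+b)\cdot(Lb-L^Ta)=b\cdot Lb-a\cdot La. \tag{8}$$

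The definition of $E$ gives

$$H_{t+1}-H_t=\bar p_t\cdot v_t-\tfrac1{12}\big(f'(s_{t+1})-f'(s_t)\big)\cdot v_t^2+E_t .$$

By (4) and (8), the first term on the right is

$$\tfrac\delta2\,p_{t+1}\cdot L_tp_{t+1}-\tfrac\delta2\,p_t\cdot L_{t-1}p_t+\bar p_t\cdot w_t+O(\delta^2\varepsilon).$$

For the second term we use $v_t+v_{t-1}=s_{t+1}-s_{t-1}$ to write

$$\big(f'(s_{t+1})-f'(s_t)\big)\cdot v_t^2=f'(s_{t+1})\cdot v_t^2-f'(s_t)\cdot v_{t-1}^2-F_t-(d_t+d_{t-1})\cdot(v_t-v_{t-1}).$$

By (7) and (8),

$$(d_t+d_{t-1})\cdot(v_t-v_{t-1})=\delta\,d_t\cdot L_td_t-\delta\,d_{t-1}\cdot L_{t-1}d_{t-1}+O(\delta^2\varepsilon).$$

Together these identities give (5).

We now sum (5). The differences $W_t-H_t$ and $H_1-H_0$ are $O(\delta)$. The bracket in $F_t$ is $O(\delta^q)$ by the Hölder continuity of $f'$, so $F_t=O(\delta^{2+q}+\delta^2\varepsilon)$.

It remains to bound the sum of the $E_t$. A single term can be as large as $\delta^{1+q}$, but this happens only while some coordinate is moving past zero. To use this, let

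$$\chi(u)=\int_0^u(1+|z|)^{q-3}\,dz .$$

This function is increasing, and it is bounded because $q<2$. Suppose that $|b-a|\le C_1\delta$. We apply the first bound in (3) if $|a|\le2C_1\delta$, and the second otherwise. In both cases

$$|E(a,b)|\le C\delta^{q-1}(b-a)^2\big(1+|a|/\delta\big)^{q-3}\le C\delta^q\,(b-a)\big(\chi(b/\delta)-\chi(a/\delta)\big).$$

Summation by parts and (7) now give

$$\sum_{t<n}|E_t|\le C\delta^q\sum_{t<n}v_t\cdot\big(\chi(s_{t+1}/\delta)-\chi(s_t/\delta)\big)\le C\delta^q\big(\delta+n\delta^2+n\delta\varepsilon\big).$$

This proves (6). $\square$

**Proof of properties 1 and 2.** Let $k\ge\sqrt2$ and $q=\min\{k,3/2\}$. Constants in this proof depend only on $k$ and $m$. Put $\varepsilon=R(x^0)>0$ and $\delta=h\varepsilon^{k-1}$, and assume that

$$\delta^{1+q}\le c_0\,\varepsilon \tag{9}$$

for a sufficiently small constant $c_0$. Since $R$ is bounded, (9) also makes $\delta$ small. Let $n$ be the first time at which $R(x^n)\notin(\varepsilon/2,2\varepsilon)$. We claim that $n$ is finite and that

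$$\varepsilon/3\le R(x^n)\le\varepsilon/2,\qquad c\le h\varepsilon^kn\le C. \tag{10}$$

A revision at $x$ moves the profile by $O(hR(x)^k)$, and the functions $r_i$ and $R$ are Lipschitz. Hence, up to time $n+1$, each revision moves the profile by $O(\delta\varepsilon)$, and every profile visited has regret between $\varepsilon/3$ and $3\varepsilon$.

Let $\pi_i^t$ and $\rho_i^t$ be the payoff and regret vectors that player $i$ sees when her turn comes in the round from $x^t$ to $x^{t+1}$. Write $Q(u)$ for the matrix $\mathrm{Id}-u\mathbf 1^T$, so that $\rho_i^t=Q(x_i^t)^T\pi_i^t$. Clearing the denominator in (1) gives

$$x_i^{t+1}-x_i^t=h\,Q(x_i^{t+1})\,\phi(\rho_i^t).$$

The payoff that player $i$ gains by this revision is

$$g_i^t=(x_i^{t+1}-x_i^t)\cdot\pi_i^t=\frac{h\,\phi(\rho_i^t)\cdot\rho_i^t}{1+h\,\mathbf 1\cdot\phi(\rho_i^t)}\ge0 .$$

Each of the other players revises once before her next turn. Therefore

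$$\rho_i^{t+1}-\rho_i^t=Q(x_i^{t+1})^T\Big(\sum_{j<i}A_{ij}(x_j^{t+2}-x_j^{t+1})+\sum_{j>i}A_{ij}(x_j^{t+1}-x_j^t)\Big)-g_i^t\mathbf 1 .$$

Let $L_t$ be the block matrix whose $(i,j)$ block is $Q(x_i^{t+1})^TA_{ij}Q(x_j^{t+1})$ for $j<i$, and zero for $j\ge i$. Let $s_t=(\rho_1^t,\dots,\rho_P^t)/\varepsilon$. We have $A_{ji}=-A_{ij}^T$ and $Q(x_j^{t+2})=Q(x_j^{t+1})+O(\delta\varepsilon)$. Thus the last display takes the form (4), with $f=\phi$ on $I=(-\infty,3]$ and with the $i$th block of $w_t$ equal to

$$-\frac{g_i^t}{\varepsilon}\,\mathbf 1+O(\delta^2\varepsilon).$$

Both $w_t$ and $L_t-L_{t-1}$ are $O(\delta\varepsilon)$, so Lemma 1 applies.

Take $\Phi(0)=0$. Since $\rho_i^t=r_i(x^t)+O(\delta\varepsilon)$,

$$(k+1)H_t=\big(R(x^t)/\varepsilon\big)^{k+1}+O(\delta).$$

In particular some coordinate of $s_t$ is at least $c$. The player to whom it belongs has $g_i^t/\varepsilon\ge c\delta\varepsilon$. All coordinates of $\bar p_t$ and all the gains are nonnegative, so

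$$-C\delta\varepsilon\le\bar p_t\cdot w_t\le-c\delta\varepsilon .$$

By (9), the errors $\delta^{2+q}$ and $\delta^2\varepsilon$ in (6) are small compared with $\delta\varepsilon$. Applying (6) to $s_0,\dots,s_t$, we obtain for every finite $t\le n$

$$-C\delta-Ct\delta\varepsilon\le\big(R(x^t)/\varepsilon\big)^{k+1}-1\le C\delta-ct\delta\varepsilon .$$

The upper bound shows that the regret cannot reach $2\varepsilon$ and that $n\le C/(\delta\varepsilon)$. Hence $R(x^n)\le\varepsilon/2$, and the lower bound gives $n\ge c/(\delta\varepsilon)$. Since $\delta\varepsilon=h\varepsilon^k$, this proves (10).

Condition (9) can be written as

$$h^{1+q}\varepsilon^{\,e}\le c_0,\qquad e=(k-1)(1+q)-1 .$$

For $k\le3/2$ we have $e=k^2-2$, and for $k\ge3/2$ we have $e\ge1/4$. So $e\ge0$, and $e>0$ if $k>\sqrt2$. Thus (9) holds for every initial profile if $h$ is small. If $k>\sqrt2$, it also holds for any $h$ when $\varepsilon$ is small. In either case it continues to hold when $\varepsilon$ decreases.

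We can therefore repeat the argument. This gives times $0=t_0<t_1<\cdots$ and numbers $\varepsilon_j=R(x^{t_j})$ such that

$$\tfrac13\le\varepsilon_{j+1}/\varepsilon_j\le\tfrac12,\qquad c\,\varepsilon_j^{-k}\le h(t_{j+1}-t_j)\le C\varepsilon_j^{-k}.$$

For $t_j\le t<t_{j+1}$, the regret $R(x^t)$ is within a factor of two of $\varepsilon_j$. Summing a geometric series shows that $\varepsilon_0^{-k}+ht$ lies between $c\,\varepsilon_j^{-k}$ and $C\varepsilon_j^{-k}$. This is (2). Finally, $R$ is continuous on a compact set, so the distance from $x^t$ to its zero set tends to zero. $\square$

We turn to Matching Pennies. Let $x+\frac12$ and $y+\frac12$ be the probabilities of Heads, so that the first player's payoff is $4xy$ and the equilibrium is the origin. Put

$$\psi(s)=\operatorname{sgn}(s)|s|^k,\qquad \Psi(s)=\frac{|s|^{k+1}}{k+1},\qquad \gamma=2^{k-1}h .$$

The revisions of the two players are

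$$\mathcal X(x,y)=\big(N(x,y),\,y\big),\qquad \mathcal Y(x,y)=\big(x,\,N(y,-x)\big),$$

where $N(-x,-y)=-N(x,y)$ and

$$N(x,y)=x+\gamma\,y^k\,\frac{(1-2x)^{k+1}}{1+h\,\big(2y(1-2x)\big)^k}\qquad(y\ge0). \tag{11}$$

Thus $T=\mathcal Y\circ\mathcal X$.

The next lemma describes the energy gained when an orbit crosses an axis. Corrections of this kind to the Euler–Maclaurin formula go back to Navot [1961]. We need only their sign.

**Lemma 2** *Let $1<k<2$, and form $E$ with $f=\psi$. The series*

$$\kappa(\theta)=\sum_{j\in\mathbb Z}E(\theta+j,\theta+j+1)$$

*converges, and $\kappa(1/4)>0>\kappa(3/4)$.*

**Proof.** By (3), the terms are $O(|j|^{k-3})$, uniformly for bounded $\theta$. So $\kappa$ is continuous and has period one. It is odd, because $E(-a,-b)=E(a,b)=-E(b,a)$. Hence it vanishes at $0$, $1/2$ and $1$.

The sum over $-J\le j<J$ equals $-\sum_{|j|\le J}\psi(\theta+j)$ plus a fixed linear combination of the values of $\Psi$, $\psi$ and $\psi'$ at $\theta\pm J$. The third derivative of this combination tends to zero as $J\to\infty$, since $k<2$. The third derivatives of the partial sums therefore converge locally uniformly on $(0,1)$, and there

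$$\kappa'''(\theta)=k(k-1)(2-k)\sum_{j\in\mathbb Z}|\theta+j|^{k-3}>0 .$$

By Rolle's theorem, $\kappa(\theta)=\frac16\kappa'''(\xi)\,\theta(\theta-\frac12)(\theta-1)$ for some $\xi\in(0,1)$ depending on $\theta$. The signs follow. $\square$

**Proof of property 3.** Fix $1<k<\sqrt2$ and $h>0$. The rotation $\varrho(x,y)=(-y,x)$ satisfies $\varrho\circ\mathcal X=\mathcal Y\circ\varrho$ and $\varrho\circ\mathcal Y=\mathcal X\circ\varrho$. Define

$$G=\varrho\circ\mathcal X\circ T^n .$$

Then $G^2=-T^{2n+1}$ and $G^4=T^{4n+2}$. We will find an attracting fixed point of $G$ for each large $n$.

*First we rescale.* The solution of

$$\dot x=\psi(y),\qquad \dot y=-\psi(x) \tag{12}$$

that starts at $(0,1)$ runs clockwise along a level curve of $\Psi(x)+\Psi(y)$. Let $\tau$ be the first time at which it reaches $(1,0)$. Define $\delta$, $\varepsilon$ and $\lambda$ by

$$\delta=\tau/n=\gamma\varepsilon^{k-1},\qquad \lambda=\delta^{1+k}.$$

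Since $\lambda$ is a constant multiple of $\varepsilon^{k^2-1}$ and $k<\sqrt2$, we have

$$\varepsilon=o(\lambda)\qquad(n\to\infty). \tag{13}$$

From now on we measure $x$ and $y$ in units of $\varepsilon$. By (11), on bounded sets an orbit satisfies

$$x_{t+1}-x_t=\delta\,\psi(y_t)\big(1+O(\varepsilon)\big),\qquad y_{t+1}-y_t=-\delta\,\psi(x_{t+1})\big(1+O(\varepsilon)\big). \tag{14}$$

Moreover, $(T-\mathrm{id})/\delta$ converges to the vector field (12) in the $C^1$ norm on bounded sets. The usual convergence proof for Euler's method applies to (12) and to its variational equation. It shows that, near $(0,1)$, the map $G$ converges in $C^1$ to the time-$\tau$ map of (12) followed by $\varrho$.

The limit map fixes $(0,1)$, and its derivative there is

$$\begin{pmatrix}1&(k-1)\tau\\0&1\end{pmatrix}. \tag{15}$$

Indeed, the first column expresses the invariance of the vector field. The second follows because $b\,z(b^{k-1}t)$ solves (12) whenever $z(t)$ does and $b>0$.

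Write $G=(G_1,G_2)$. By (15), $\partial_yG_1>0$ near $(0,1)$ for large $n$. So for small $|x|$ the equation $G_1(x,y)=x$ has a unique solution $y=\eta(x)$ near $1$. Put

$$g(x)=G_2(x,\eta(x))-\eta(x).$$

Zeros of $g$ give fixed points of $G$.

*Next we determine the sign of $g$.* Let $\theta\in[1/4,3/4]$, and consider the orbit of $(x_0,y_0)=(\theta\delta,\eta(\theta\delta))$. All estimates below are uniform in $\theta$. Since $G(x_0,y_0)=(-y_n,x_{n+1})$, we have

$$y_n=-\theta\delta,\qquad x_{n+1}=y_0+g(\theta\delta).$$

Both $y_0$ and $x_{n+1}$ tend to $1$. By (14), for each fixed $j\ge0$,

$$x_j=(\theta+j)\delta+o(\delta),\qquad y_{n-j}=(j-\theta)\delta+o(\delta). \tag{16}$$

The orbit stays close to the solution of (12). Hence $y_t\ge c$ for $t\le n/2$, and $x_t\ge c$ for $n/2\le t\le n+1$. With (14) and (16) this gives

$$x_t\ge c(t+1)\delta\quad(0\le t\le n+1),\qquad y_{n-j}\ge cj\delta\quad(1\le j\le n). \tag{17}$$

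Set $y_{-1}=y_0+\delta\psi(x_0)$, and let $s_t=(y_t,x_{t+1})$ for $-1\le t\le n$. By (14), this sequence satisfies the hypotheses of Lemma 1, with indices starting at $-1$, and with

$$f=\psi,\qquad q=k,\qquad L_t=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

We take $\Phi=\Psi$ and sum (5) over $0\le t<n$. The terms $\bar p_t\cdot w_t$ and $O(\delta^2\varepsilon)$ contribute $O(\varepsilon)$, which is $o(\lambda)$ by (13).

For the terms $F_t$, note that $v_t-v_{t-1}=O(\delta^2)$ by (7) and (13). By (17) and Taylor's formula, the $x$-coordinate of the bracket in $F_t$ is $O(\delta^k(t+1)^{k-2})$. Its $y$-coordinate is $O(\delta^k(n-t)^{k-2})$, where for $t=n-1$ we use Hölder continuity instead. Therefore

$$\sum_{t=0}^{n-1}|F_t|\le C\delta^{2+k}\sum_{j=1}^nj^{k-2}=O(\delta^3)=o(\lambda).$$

For the terms $E_t$, the bounds (3) and (17) give

$$|E(x_j,x_{j+1})|\le C\lambda j^{k-3},\qquad |E(y_{n-j},y_{n-j+1})|\le C\lambda j^{k-3}\qquad(1\le j\le n).$$

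The function $E$ is continuous, even, and homogeneous of degree $k+1$. So (16) and dominated convergence yield

$$\sum_{t=0}^{n-1}E_t=\lambda\sum_{j\ne0}E(\theta+j,\theta+j+1)+o(\lambda).$$

Finally, substituting (14) and (16) in the definition of $W_t$ gives

$$W_0=\Psi(y_0)+\lambda\Big(\Psi(\theta+1)-\tfrac12\psi(\theta+1)+\tfrac1{12}\psi'(\theta+1)\Big)+o(\lambda),$$

$$W_n=\Psi(x_{n+1})+\lambda\Big(\Psi(\theta)+\tfrac12\psi(\theta)+\tfrac1{12}\psi'(\theta)\Big)+o(\lambda).$$

The first expression in parentheses minus the second is $E(\theta,\theta+1)$, which is the term missing from the series. We conclude that

$$\Psi\big(y_0+g(\theta\delta)\big)-\Psi(y_0)=\lambda\big(\kappa(\theta)+o(1)\big).$$

By Lemma 2, $g(\delta/4)>0>g(3\delta/4)$ for all large $n$.

*It remains to find a fixed point that attracts.* Near the origin, $N$ is real analytic wherever its second argument is nonzero. By (17) and $y_n=-\theta\delta$, this is so at every revision along the orbits just considered. Hence $g$ is real analytic on $[\delta/4,3\delta/4]$. It therefore has a zero $x_*$ such that $g>0$ just to the left of $x_*$ and $g<0$ just to the right.

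Let $J$ be the derivative of $G$ at the fixed point $(x_*,\eta(x_*))$. In the original units, for $y>0$ and $a=2y(1-2x)$,

$$\partial_xN=\frac{1-(k-1)ha^k}{(1+ha^k)^2}.$$

Thus $0<\partial_xN<1$ near the origin whenever $y\ne0$. Since $\det J$ is a product of such factors, $0<\det J<1$. By (15), $\operatorname{tr}J>0$. Differentiating $G_1(x,\eta(x))=x$ gives $\eta'\,\partial_yG_1=1-\partial_xG_1$, and consequently

$$\det(\mathrm{Id}-J)=-g'(x_*)\,\partial_yG_1\ge0 .$$

If $g'(x_*)<0$, these inequalities place both eigenvalues of $J$ inside the unit circle, and the fixed point attracts.

If $g'(x_*)=0$, the eigenvalues are $1$ and $\det J$, and $(1,\eta'(x_*))$ is an eigenvector for $1$. By the center manifold theorem there is a locally invariant $C^2$ curve $y=\zeta(x)$ tangent to this vector. The fixed point is asymptotically stable if it is asymptotically stable within this curve (Carr [1981], Section 2.8). On the curve, $G$ acts as $x\mapsto x+\mu(x)$, with $\mu'(x_*)=0$. As $x\to x_*$, the mean value theorem gives

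$$\mu=\big(\partial_yG_1+o(1)\big)(\zeta-\eta),\qquad G_2(x,\zeta)-\zeta=g+\big(\partial_yG_2-1+o(1)\big)(\zeta-\eta),$$

with the derivatives taken at the fixed point. Invariance of the curve gives $G_2(x,\zeta)-\zeta=(\eta'(x_*)+o(1))\mu$. It follows that

$$g=\big(2-\operatorname{tr}J+o(1)\big)(\zeta-\eta).$$

Now $2-\operatorname{tr}J=1-\det J>0$, so $\mu$ has the same sign as $g$ near $x_*$. The fixed point attracts in this case too.

Since $G^4=T^{4n+2}$, we have found an attracting periodic orbit of $T$. By symmetry it satisfies $x_{n+1+j}=y_j$ and $x_{t+2n+1}=-x_t$. By (17), $x_t$ is positive for $2n+1$ consecutive rounds and negative for the next $2n+1$. So the least period is $4n+2$. In the original units the orbit lies at a distance of order $\varepsilon=(\tau/(\gamma n))^{1/(k-1)}$ from the equilibrium. $\square$

**Proof of property 4.** Let $k<1$, and list the coordinates of an orbit in Matching Pennies as $x_0,y_0,x_1,y_1,\dots$ in the original units. Suppose that two consecutive terms $a,b$ satisfy $|a|\le|b|$, with $b$ small and nonzero. By (11), the next term has modulus at least $\frac\gamma2|b|^k-|b|\ge2|b|$. Hence the orbit of $(0,y_0)$ leaves a fixed neighborhood of the origin, however small $y_0>0$ is.

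Now let $k=1$. Let $0<a<1$ and $0<b\le1$. Consider the zero-sum game in which the first player's payoff is $b\,uv$, where $a+u$ and $\frac12+v$ are the probabilities of the two players' first strategies. Its entries lie in $[-1,1]$, and its only equilibrium is $u=v=0$. Up to terms of second order, a round is

$$u_{t+1}=u_t+hb\,c_\pm v_t,\qquad v_{t+1}=v_t-\tfrac14hb\,u_{t+1}.$$

Here $c_+=(1-a)^2$ is used if $v_t>0$, and $c_-=a^2$ otherwise. In the coordinates $(v_{t-1},v_t)$ this piecewise linear map becomes

$$v_{t+1}+v_{t-1}=2\cos(\omega_\pm)\,v_t, \tag{18}$$

where $4\sin(\omega_+/2)=hb(1-a)$ and $4\sin(\omega_-/2)=hba$. The family (18) was studied by Lagarias and Rains [2005]. For a given $h$, any two sufficiently small positive angles $\omega_\pm$ arise from some choice of $a$ and $b$. We choose them so that (18) has an expanding periodic ray.

For small $\omega>0$ and $j=1,2$, define $\alpha_j(\omega)\in(0,\omega)$ by $\sin\alpha_j=j\sin(\omega-\alpha_j)$. Take $n$ large. By the intermediate value theorem there are angles

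$$\frac{\pi}{n+3}<\omega_+<\frac{\pi}{n+1}<\omega_-<\frac{\pi}{n-1}$$

such that

$$(n+2)\,\omega_+-\alpha_1(\omega_+)=\pi-\alpha_2(\omega_+),\qquad n\,\omega_--\alpha_2(\omega_-)=\pi-\alpha_1(\omega_-).$$

Start (18) at $(v_0,v_1)=(-1,1)$. While it stays positive, $v_t$ is proportional to $\sin(\omega_+t-\alpha_1(\omega_+))$. So after $n+2$ steps the state is a positive multiple of $(2,-1)$. In the same way, after $n$ further steps it is $\Lambda(-1,1)$ for some $\Lambda>0$. None of the terms is zero.

Each of the two linear recurrences preserves its form $v_{t-1}^2+v_t^2-2\cos(\omega_\pm)\,v_{t-1}v_t$. Therefore

$$\Lambda^2=\frac{2+2\cos\omega_+}{5+4\cos\omega_+}\cdot\frac{5+4\cos\omega_-}{2+2\cos\omega_-}.$$

The function $(2+2z)/(5+4z)$ is increasing, and $\cos\omega_+>\cos\omega_-$. Hence $\Lambda>1$.

On a narrow cone around the ray through $(-1,1)$, we thus have $T^{2n+2}(z)=Bz+O(|z|^2)$. Here $B$ is linear, has determinant one, and multiplies the ray by $\Lambda$. Its other eigenvalue is $1/\Lambda$. Close to the origin, $T^{2n+2}$ therefore maps a narrow cone around the ray into itself, and it multiplies the coordinate along the ray by at least $(1+\Lambda)/2$. The equilibrium is not Lyapunov stable. $\square$

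**Proof of property 5.** If $k\ge\sqrt2$ and $h\le h_0$, then property 1 gives $R(x^t)\le CR(x^0)$ and $R(x^t)\to0$. In a game with a unique equilibrium this implies asymptotic stability, since $R$ is continuous and vanishes only at that point. If $1<k<\sqrt2$, property 3 gives periodic orbits in every neighborhood of the equilibrium of Matching Pennies, for every $h$. If $k\le1$, property 4 applies. $\square$

## 4 Conclusion

Populations that use only their present payoffs can find the equilibria of a zero-sum game by a fixed rule of Nash's form. It is enough that the stakes be small, that the populations take turns, and that they raise their gains to a power of at least $\sqrt2$. The requirement on the exponent is exact, and it has no counterpart in continuous time. Among the exponents that work, the critical one is the fastest, with regret of order $t^{-1/\sqrt2}$. For exponents between $1$ and $\sqrt2$, an open set of initial profiles in Matching Pennies is caught by periodic orbits, however small the stakes.

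Several questions remain. When there are many equilibria, we have shown that orbits approach the set of equilibria, but not that they converge to a point. We have not treated players with different exponents. Nor do we know whether some other better response rule, used in turn and without a clock or a memory, has a uniform rate faster than $t^{-1/\sqrt2}$.
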